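# Local Stump Screening (LSS) - Near-Optimal Sparse Classifiers On Random Neighborhoods Of Any Distribution With Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers for *fat* datasets, such as SamBA, select a small support with decision stumps and then fit a richer model on it. Stumps examine one feature at a time, so they can miss features that only matter jointly. In this paper, we prove that this weakness disappears locally. We take any distribution over $l$ binary features and a binary label, and reweight it by a Gaussian similarity of random precision, centered at a noisy copy of a random example. With high probability, the features that have the largest covariance with the label form a *core*: every set of $k$ features splits into a part inside the core and a part that is nearly independent of the first part and the label. The size of the core depends on $k$, the precision, the accuracy and the confidence, but not on $l$. When these parameters are fixed, a nearly optimal $k$-feature classifier, decision tree or weighted vote for the neighborhood can therefore be found in time $O(l\log l)$, from $O(\log l)$ examples of the neighborhood. Nothing is assumed about the label or the dependence between features. We also show that the exponent of the precision has the optimal order, and that independent random tilts do not guarantee a bounded core.

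## 1 INTRODUCTION

Fat datasets have many features and few samples, and their users often need a model that reads only a few features. SamBA [Bauvin et al., 2023] combines two ideas for this purpose. It selects a support with stumps, and it uses a similarity function to let the relevance of each stump vary across the input space. Its guarantees concern training error and generalization. They leave open whether stumps, judged locally, can identify a support that is as good as any other.

Globally, they cannot. If the label is a parity of $k\ge2$ uniform bits, every stump has zero covariance with it. Statistical query algorithms then have complexity $l^{\Omega(k)}$ [Blum et al., 1994], and with label noise the known algorithms also take time $l^{\Omega(k)}$ [Valiant, 2015]. The theory of marginal screening [Fan and Lv, 2008] therefore relies on assumptions that give each relevant feature a marginal effect.

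Changing the distribution can create such effects. This is the idea of skewing [Page and Ray, 2003, Hellerstein et al., 2009] and of smoothed learning. Under randomly biased product distributions, decision trees are efficiently learnable [Kalai and Teng, 2008, Kalai et al., 2009], and greedy trees learn functions of few features [Brutzkus et al., 2020]. The closest result we know for dependent features is due to Chandrasekaran and Klivans [2025]. They learn functions of $O(\log l)$ features in polynomial time, under Markov random fields of logarithmic degree with perturbed external fields. These works have a better dependence on $k$ than ours, but they restrict the dependence between features.

Pinning lemmas [Montanari, 2008, Raghavendra and Tan, 2012] and stochastic localization [Eldan, 2013, 2020] do apply to arbitrary distributions, which they decompose into weakly dependent parts. Localization has also been used for low-degree learning [Chandrasekaran et al., 2026]. However, these decompositions control dependence on average over tuples of features. Feature selection concerns the best of about $l^k$ tuples, which such an average does not see.

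In this work, we control all tuples at once, for every distribution with binary features and label. We show that on most Gaussian neighborhoods, one ranking of the stumps reveals a core whose size is independent of $l$ (Theorem 1). This yields LSS, an agnostic learner for the neighborhood that returns a model from the same sparse class it competes with (Theorem 2). The competing support may be chosen after the neighborhood is drawn. We then give a lower bound on the size of the core, and show that it matters that the neighborhood is centered near an example.

## 2 FORMALIZING LOCAL EXPERTISE

### 2.1 RANDOM NEIGHBORHOODS

Let $\mathcal D$ be any distribution on $\{-1,1\}^l\times\{-1,1\}$. The features may be the outputs of any finite pool of base classifiers, such as stumps on real measurements. For $\theta\in\mathbb R^l$, let

$$\mathcal D_\theta(x,y)\ \propto\ \mathcal D(x,y)\,e^{\langle\theta,x\rangle}.$$

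We write $\mathbf E_\theta$ and $\mathrm{Cov}_\theta$ for expectation and covariance under $\mathcal D_\theta$.

**Definition 1** (Random neighborhood). *Let $\sigma\in(0,1]$. Draw independently a precision $t$ uniformly in $[\sigma,2\sigma]$, an example $(X,Y)\sim\mathcal D$, and $g\sim\mathcal N(0,I_l)$. The random $\sigma$-neighborhood is $\mathcal D_\theta$, with $\theta=tX+\sqrt t\,g$.*

Equivalently, $\mathcal D$ is weighted by the similarity $\exp(-t\|x-c\|_2^2/2)$, with center $c=X+g/\sqrt t$. A small $\sigma$ gives a wide neighborhood. Since $\mathcal D_\theta$ is the law of $(X,Y)$ given $(t,\theta)$, the neighborhoods average to $\mathcal D$. They also preserve the law of $y$ given $x$. This is stochastic localization in its Bayesian form [El Alaoui and Montanari, 2022]. For uniform features it gives a randomly biased product distribution.

The **local edge** of feature $i$ is $b_i(\theta)=\mathrm{Cov}_\theta(y,x_i)$.

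### 2.2 THE CORE OF A NEIGHBORHOOD

Let $P_S$ be the law of $(y,x_S)$ under $\mathcal D_\theta$. For signed measures, $\|\cdot\|_1$ is the sum of the absolute masses.

**Definition 2** (Core). *A set $J$ of features is a $(k,\varepsilon)$-core of $\mathcal D_\theta$ if, for every $S$ with $|S|\le k$, there are $S'\subseteq S\cap J$ and a distribution $\nu$ on $\{-1,1\}^{S\setminus S'}$ such that*

$$\|P_S-P_{S'}\otimes\nu\|_1\le\varepsilon .$$

Thus, within any support of size $k$, the features outside the core can be replaced by noise that is independent of the label and of the retained features.

## 3 INTRODUCING LSS

### 3.1 A LEARNER USING LOCAL EDGES

We call a class $\mathcal H$ of binary classifiers **$k$-sparse** if each member reads at most $k$ features and $\mathcal H$ is closed under fixing features to constants. Examples are decision trees with at most $k$ internal nodes, and weighted votes of at most $k$ features with an offset. Another is the class of all functions of at most $k$ features, which contains every SamBA classifier with such a support.

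**Algorithm 1: Local Stump Screening.**

**Data:** a sample $\mathcal L\sim\mathcal D_\theta^m$. **Class:** a $k$-sparse $\mathcal H$. **Budget:** $N$.

1. Compute the empirical covariance $\hat b_i$ of each feature with the label.
2. Let $\hat J$ hold the $\min(N,l)$ features with the largest $|\hat b_i|$.
3. For each $S\subseteq\hat J$ with $|S|\le k$, minimize the empirical error over the members of $\mathcal H$ that read only $S$.

**Result:** the classifier with the smallest empirical error.

### 3.2 BEHAVIORAL INSIGHTS OF LSS

**On the source of the examples** LSS does not need to know $\theta$, but it needs examples from $\mathcal D_\theta$. As in smoothed analysis, the neighborhood can model a random subpopulation. It can also be sampled with a denoiser that draws from the law of $X$ given $c$. With labels supplied by a black box, LSS then finds a nearly optimal sparse local surrogate, in the spirit of Ribeiro et al. [2016]. Reweighting a small sample of $\mathcal D$ is not sufficient in general.

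**On the number of supports** For one fixed interaction, a random tilt creates local edges with good probability. A union bound over $l^k$ supports would, however, give a threshold too small to discard any feature. We instead select a support by a rule that is stable under small changes of $\theta$. The cost is logarithmic in the number of candidate features, and a recursion then removes $l$ altogether.

**On the role of binary features** Let $y,z$ be independent uniform signs, $x_1=y+z$ and $x_2=z$. The pair $(x_1,x_2)$ determines $y$, while $x_1$ alone does not. Yet $y$ and $x_2$ remain independent under every exponential tilt of $(x_1,x_2)$. Lemma 2 shows that binary features cannot hide in this way.

## 4 THEORETICAL ANALYSIS OF LSS

### 4.1 ALGORITHMIC COMPLEXITY

Lines 1 and 2 take $O(ml)$ operations. Line 3 builds at most $(N+1)^k$ contingency tables, each in time $O(km+2^k)$. It then minimizes over each table, which has at most $2^{k+1}$ cells. For the classes listed above, enumeration does this at a cost depending only on $k$. With the parameters below, the total is $O(l\log l)$ for fixed $k,\sigma,\varepsilon,\delta$.

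### 4.2 SCREENING AND GENERALIZATION BOUNDS

Fix an integer $k\ge1$ and $\sigma,\varepsilon,\delta\in(0,1]$. Set

$$\Lambda=\frac{16^k}{\sigma\varepsilon\delta},\qquad \tau=\Lambda^{-213k}.$$

We have not optimized the constants.

**Theorem 1** (Local edges reveal a core). *For every $l$ and every distribution $\mathcal D$ on $\{-1,1\}^l\times\{-1,1\}$, with probability at least $1-\delta$ over the random $\sigma$-neighborhood,*

$$J=\{i:|b_i(\theta)|\ge\tau\}$$

*is a $(k,\varepsilon)$-core of $\mathcal D_\theta$, and $\sum_ib_i(\theta)^2\le\Lambda$. In particular, $|J|\le\Lambda^{427k}$.*

The proof is given in Section 4.3. Let $R_\theta(h)$ be the error of $h$ under $\mathcal D_\theta$.

**Theorem 2** (Near-optimality of LSS). *Let $\mathcal D$ be as above and let $\mathcal H$ be $k$-sparse. Take $N=\lceil4\Lambda/\tau^2\rceil$ and*

$$m\ge1152\,\tau^{-2}\ln\big(4(2l+1)^k/\delta\big).$$

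*With probability at least $1-2\delta$ over the random $\sigma$-neighborhood and its sample, LSS returns $\hat h\in\mathcal H$ such that*

$$R_\theta(\hat h)\le\min_{h\in\mathcal H}R_\theta(h)+\varepsilon .$$

*Proof.* The laws $P_S$ with $|S|\le k$ have at most $2(2l+1)^k$ cells in total. By Hoeffding's inequality, with probability at least $1-\delta$, every cell probability is estimated within $\tau/48$. Assume this event and that of Theorem 1. Then $|\hat b_i-b_i|\le\tau/4$ for all $i$, and all errors in $\mathcal H$ are estimated within $2^k\tau/48\le\varepsilon/4$.

A feature ranked at least as high as a member of $J$ has $|b_i|\ge\tau/2$. There are at most $N$ such features, so $J\subseteq\hat J$.

Let $h$ be optimal, with support $S$, and take $S',\nu$ from Definition 2. The error of $h$ under $P_{S'}\otimes\nu$ is at most $R_\theta(h)+\varepsilon/2$. This error equals $\mathbf E_{z\sim\nu}R_\theta(h_z)$, where $h_z\in\mathcal H$ is obtained by fixing $x_{S\setminus S'}=z$. Some $h_z$ therefore has error at most $R_\theta(h)+\varepsilon/2$, and it is a candidate in line 3. Empirical minimization loses at most a further $\varepsilon/2$. □

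### 4.3 PROOF OF THE SCREENING BOUND

We first recall a standard property of stochastic localization.

**Lemma 1** (Total local edge). *For the random $\sigma$-neighborhood, $\mathbf E\sum_ib_i(\theta)^2\le1/\sigma$.*

*Proof.* Let $\theta_s=sX+W_s$, with $W$ an independent standard Brownian motion. Given the path up to time $s$, the law of $(X,Y)$ is $\mathcal D_{\theta_s}$. Hence, with $F(\theta)=\mathbf E_\theta y$, the process $F(\theta_s)$ is a martingale in $[-1,1]$. Since $\nabla F=b$, Itô's formula shows that its quadratic variation is $\int\|b(\theta_s)\|_2^2\,ds$. Thus

$$\mathbf E\int_\sigma^{2\sigma}\|b(\theta_s)\|_2^2\,ds=\mathbf E\big[F(\theta_{2\sigma})^2-F(\theta_\sigma)^2\big]\le1.\qquad\square$$

**Definition 3** (Cohesion). *For $1\le|S|\le k$, the cohesion of $S$ is*

$$\chi_\theta(S)=\min_{\emptyset\ne T\subseteq S}\big\|P_S-P_{S\setminus T}\otimes\mathrm{law}_\theta(x_T)\big\|_1 .$$

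*We denote by $A_\theta(a)$ the union of all such sets $S$ with $\chi_\theta(S)\ge a$.*

If $|f|\le1$, then $|\partial_j\mathbf E_\theta f|=|\mathrm{Cov}_\theta(f,x_j)|\le1$. So $\|\mathcal D_\theta-\mathcal D_{\theta'}\|_1\le\|\theta-\theta'\|_1$, and

$$|\chi_\theta(S)-\chi_{\theta'}(S)|\le3\|\theta-\theta'\|_1.\tag{1}$$

Fix $\theta^\circ$ and $S$. Put $x_0=y$ and $V=S\cup\{0\}$. For $u\in\mathbb R^V$ and distinct $i,j\in V$, define

$$Z(u)=\mathbf E_{\theta^\circ}e^{\langle u,x_V\rangle},\qquad \Delta_{ij}=Z\,\partial_i\partial_jZ-\partial_iZ\,\partial_jZ .$$

When $u_0=0$, we have $b_i(\theta^\circ+u)=\Delta_{0i}(u)/Z(u)^2$. If $x'$ is an independent copy of $x$, then

$$\Delta_{ij}(u)=\tfrac12\mathbf E\big[(x_i-x_i')(x_j-x_j')e^{\langle u,x_V+x'_V\rangle}\big].$$

So $\Delta_{ij}$ is a Laurent polynomial in the variables $e^{2u_r}$, $r\in V\setminus\{i,j\}$, with exponents in $\{-1,0,1\}$. The vanishing of such expressions characterizes the factorization of multilinear polynomials [Shpilka and Volkovich, 2010]. We need a quantitative version.

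**Lemma 2** (Cohesion reaches every feature). *If $\chi_{\theta^\circ}(S)\ge d$ with $d\in(0,1]$, then for every $i\in S$ some coefficient of $\Delta_{0i}$ has absolute value at least $(2^{-30k}d)^k$.*

*Proof.* Let $n=|V|$, so that $2\le n\le2k$. Write $\|\cdot\|$ for the sum of the absolute coefficients of an exponential sum. This norm is submultiplicative.

*Every cut is crossed.* Let $\emptyset\ne T\subseteq S$, and let $\gamma$ be the largest $\|\Delta_{ij}\|$ with $i\in T$ and $j\in V\setminus T$. For these pairs, $|\partial_i\partial_j\ln Z|=|\Delta_{ij}|/Z^2\le e^{4n}\gamma$ on $[-1,1]^V$. Integrating twice and using $Z(0)=1$ gives, on this cube,

$$|\ln Z(u)-\ln Z(u_T,0)-\ln Z(0,u_{V\setminus T})|\le n^2e^{4n}\gamma .$$

Both $Z(u)$ and $Z(u_T,0)Z(0,u_{V\setminus T})$ are at most $e^n$, so they differ by at most $n^2e^{5n}\gamma\le e^{6n}\gamma$. Their difference is $\sum_xD(x)e^{\langle u,x\rangle}$, where $D=P_S-P_{S\setminus T}\otimes\mathrm{law}(x_T)$.

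The inverse of the $2\times2$ matrix $(e^{ux})_{u,x=\pm1}$ has absolute row sums $1/(e-e^{-1})<1/2$. Applying its $n$-th tensor power gives $|D(x)|\le2^{-n}e^{6n}\gamma$. Hence $d\le\|D\|_1\le e^{6n}\gamma$. The graph on $V$ joining the pairs with $\|\Delta_{ij}\|\ge e^{-6n}d$ is therefore connected.

*Dependence is transitive.* For distinct $i,j,r$, write $Z=Ge^{u_r}+He^{-u_r}$, where $G,H$ do not depend on $u_r$ and $\|G\|,\|H\|\le1$. Subscripts on $G,H$ denote derivatives. Then $\Delta_{ir}=2(G_iH-GH_i)$, and $\Delta_{ij}=c_+e^{2u_r}+c_0+c_-e^{-2u_r}$ with

$$c_+=GG_{ij}-G_iG_j,\qquad c_-=HH_{ij}-H_iH_j,$$
$$c_0=GH_{ij}+HG_{ij}-G_iH_j-G_jH_i .$$

Expanding gives

$$\Delta_{ir}\Delta_{jr}=4\,(GHc_0-H^2c_+-G^2c_-),$$

so $\|\Delta_{ir}\Delta_{jr}\|\le4\|\Delta_{ij}\|$.

The Mahler measure $\mathfrak M$ is multiplicative. For a polynomial $f$ with partial degrees $d_1,\dots,d_n$, it satisfies $\mathfrak M(f)\le\|f\|\le2^{d_1+\dots+d_n}\mathfrak M(f)$ [Mahler, 1962]. After multiplication by a monomial, each $\Delta$ has partial degrees at most two. Hence

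$$\|\Delta_{ij}\|\ge2^{-4n-2}\|\Delta_{ir}\|\,\|\Delta_{jr}\| .$$

We apply this along a simple path from $0$ to $i$, which has at most $k$ edges. It gives $\|\Delta_{0i}\|\ge(2^{-4n-2}e^{-6n}d)^k\ge(2^{-28k}d)^k$. Finally, $\Delta_{0i}$ has at most $3^{k-1}\le2^{2k^2}$ coefficients. □

An **$S$-cube** of side $s$ is a set of parameters whose coordinates in $S$ range over intervals of length $s$, the other coordinates being fixed. The next lemma plays the role of polynomial anti-concentration in Kalai and Teng [2008].

**Lemma 3** (Small edges are rare). *Let $d\in(0,1]$ and $0<\rho\le1/(16k)$, and put $\tau_0=(2^{-37k}d\rho^2)^k$. Let $C$ be an $S$-cube of side $s\in[\rho,2\rho]$ containing a point $\theta^\circ$ with $\chi_{\theta^\circ}(S)\ge d$. For every $i\in S$ and $\eta>0$, the fraction of $C$ on which $|b_i|<\eta^4\tau_0$ is at most $\eta$.*

*Proof.* We start with one variable $u$, uniform on an interval $I\subseteq[-1/2,1/2]$ of length $s$. Over $\mathbb C$, a nonzero $f(u)=a_+e^{2u}+a_0+a_-e^{-2u}$ is a product of two factors of the form $\alpha e^u-\beta e^{-u}$. With $w=(|\beta|-|\alpha|)/(|\alpha|+|\beta|)$,

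$$|\alpha e^u-\beta e^{-u}|\ge(|\alpha|+|\beta|)\cosh u\,|\tanh u-w|\ge(|\alpha|+|\beta|)\frac{|u-v|}{\cosh v},$$

where $v\in I$ minimizes $|\tanh v-w|$. Since $\cosh^2v\le2$, there are $v_1,v_2\in I$ such that every coefficient $a$ of $f$ satisfies

$$|f(u)|\ge\tfrac12|a|\,|u-v_1|\,|u-v_2| .$$

We have $\mathbf E|u-v|^{-1/2}\le(8/s)^{1/2}$. By Cauchy-Schwarz, $\mathbf E|f|^{-1/4}\le(|a|s^2/128)^{-1/4}$.

Now apply this bound successively to the at most $k-1$ variables of $\Delta_{0i}$, following the coefficient given by Lemma 2. On $C$ we have $Z^2\le e^{4k\rho}\le2$. The average of $|b_i|^{-1/4}$ over $C$ is thus at most

$$\Big(\tfrac12(2^{-30k}d)^k(\rho^2/128)^{k-1}\Big)^{-1/4}\le\tau_0^{-1/4}.$$

Markov's inequality concludes. □

We now let the support depend on $\theta$. We select it with exponential weights, borrowing the stability of the exponential mechanism [McSherry and Talwar, 2007].

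**Lemma 4** (Stable selection of a support). *For $d\in(0,1]$ and $K\ge3$, set*

$$\rho=\frac{\sigma d}{16k^2\ln K},\qquad\tau_0=(2^{-37k}d\rho^2)^k,\qquad M=\frac{2^{k+12}}{\sigma\tau_0^2}.$$

*For the random $\sigma$-neighborhood and every $\eta>0$,*

$$\mathbf E\big[\,|A_\theta(8d)|\ \mathbf 1\{|A_\theta(d)|\le K\}\big]\le M,\tag{2}$$

$$\mathbf P\big[\,|A_\theta(d)|\le K\ \text{ and }\ \exists i\in A_\theta(8d):|b_i(\theta)|<\eta^4\tau_0\big]\le2^{k+3}\eta M.\tag{3}$$

*Proof.* Fix $t$ and a feature $i$. Until the last step, probabilities are conditional on $t$. Define

$$\Omega_0=\{\theta:i\in A_\theta(8d),\ |A_\theta(d)|\le K\},$$
$$\Omega_1=\{\theta:i\in A_\theta(7d),\ |A_\theta(2d)|\le K\}\ \supseteq\ \Omega_0 .$$

Let $\lambda=k\ln K/d$. All supports below contain $i$ and have size at most $k$. Let $q_\theta$ be the distribution proportional to $e^{\lambda\chi_\theta(S)}$ on the supports with $\chi_\theta(S)\ge4d$, and let $W_\theta$ be its normalizer. Define $q'_\theta$ and $W'_\theta$ in the same way, with threshold $3d$. When no support qualifies, the weights are zero.

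*Stability of the weights.* Let $\theta\in\Omega_1$ and $\|\theta'-\theta\|_1\le k\rho$. By (1), cohesions change by at most $3k\rho\le\min(d,1/(4\lambda))$. A support counted in $W'_{\theta'}$ therefore has $\chi_\theta(S)\ge2d$. It lies inside $A_\theta(2d)$, so there are at most $K^k$ such supports. Since $W_\theta\ge e^{7\lambda d}\ge K^ke^{4\lambda d}$,

$$W'_{\theta'}\le e^{1/4}\big(W_\theta+K^ke^{4\lambda d}\big)\le2e^{1/4}W_\theta .$$

Every support counted in $W_\theta$ is also counted in $W'_{\theta'}$. Consequently,

$$q_\theta(S)\le2e^{1/2}q'_{\theta'}(S)\le4q'_{\theta'}(S).\tag{4}$$

*Stability of the density.* The density of $\theta$ is

$$p(\theta)\propto e^{-\|\theta\|_2^2/(2t)}\,\mathbf E_{\mathcal D}e^{\langle\theta,x\rangle}.$$

Let $Q(\theta,S)$ be the $S$-cube through $\theta$ in which coordinate $j\in S$ ranges between $\theta_j$ and $\theta_j-\rho\,\mathrm{sign}(\theta_j)$, with $\mathrm{sign}(0)=1$. This cube extends towards the origin, so $\|\theta'\|_2^2\le\|\theta\|_2^2+k\rho^2$ for $\theta'\in Q(\theta,S)$. Hence

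$$p(\theta)\le e^{k\rho+k\rho^2/(2t)}p(\theta')\le2p(\theta').\tag{5}$$

*Exchanging the two points.* Draw $\theta\sim p$. If $\theta\in\Omega_1$, draw $S\sim q_\theta$, then $\theta'$ uniformly in $Q(\theta,S)$. The point $\theta$ then lies in the $S$-cube $C(\theta',S)$ of side $2\rho$ centered at $\theta'$, whose volume is at most $2^k$ times that of $Q(\theta,S)$. By (4), (5) and Fubini's theorem, every measurable $\varphi\ge0$ satisfies

$$\mathbf E\big[\mathbf 1_{\Omega_1}(\theta)\varphi(\theta,\theta')\big]\le2^{k+3}\int p(\theta')\sum_Sq'_{\theta'}(S)\operatorname*{avg}_{\theta\in C(\theta',S)}\varphi(\theta,\theta')\,d\theta'.\tag{6}$$

First take $\varphi=\mathbf 1\{|b_i(\theta')|\ge\tau_0/16\}$. By Lemma 3 on $Q(\theta,S)$ with $\eta=1/2$, the left side is at least $\mathbf P[\Omega_1]/2$. Thus

$$\mathbf P[\Omega_1]\le2^{k+4}\,\mathbf P\big[|b_i(\theta)|\ge\tau_0/16\big]\le2^{k+12}\tau_0^{-2}\,\mathbf E\,b_i(\theta)^2.\tag{7}$$

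Next take $\varphi=\mathbf 1\{\theta\in\Omega_0,\ |b_i(\theta)|<\eta^4\tau_0\}$. If $C(\theta',S)$ meets $\Omega_0$, then $\theta'\in\Omega_1$ by (1). If $q'_{\theta'}(S)>0$, Lemma 3 bounds the average in (6) by $\eta$. Thus

$$\mathbf P\big[\theta\in\Omega_0,\ |b_i(\theta)|<\eta^4\tau_0\big]\le2^{k+3}\eta\,\mathbf P[\Omega_1].\tag{8}$$

Finally, sum over $i$ and average over $t$. By Lemma 1, the right sides of (7) total at most $M$. This gives (2), because $\Omega_0\subseteq\Omega_1$. Inequality (8) then gives (3). □

*Proof of Theorem 1.* For $j\ge0$, set

$$a_j=\frac{\varepsilon}{k\,8^j},\qquad K_j=\Lambda^{48k(j+1)}.$$

Let $\rho_j,\tau_{0,j},M_j$ be the parameters of Lemma 4 for $d=a_{j+1}$ and $K=K_{j+1}$. The definition of $\Lambda$ gives

$$16k^2\le\Lambda,\qquad\ln K_{j+1}\le\Lambda^{j+3},\qquad\sigma a_{j+1}\ge\Lambda^{-(j+1)},$$

as well as $2^{37k}\le\Lambda^{10}$ and $2^{k+12}/\sigma\le\Lambda^4$. It follows that

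$$\rho_j\ge\Lambda^{-5(j+1)},\qquad\tau_{0,j}\ge\Lambda^{-21k(j+1)},\qquad M_j\le\Lambda^{46k(j+1)}.$$

By (2) and Markov's inequality,

$$\mathbf P\big[|A_\theta(a_j)|>K_j\big]\le\mathbf P\big[|A_\theta(a_{j+1})|>K_{j+1}\big]+\Lambda^{-2(j+1)}.$$

The left side is zero once $K_j\ge l$. Summing over $j\ge1$ gives a bound that no longer involves $l$:

$$\mathbf P\big[|A_\theta(a_1)|>K_1\big]\le\delta/4 .$$

Now apply (3) at $j=0$, with $\eta=\Lambda^{-48k}$. We have $\eta^4\tau_{0,0}\ge\tau$ and $2^{k+3}\eta M_0\le\delta/4$. So, with probability at least $1-\delta/2$,

$$A_\theta(\varepsilon/k)\subseteq J.\tag{9}$$

By Lemma 1, $\sum_ib_i^2\le\Lambda$ except with probability $1/(\sigma\Lambda)\le\delta/2$.

It remains to show that (9) makes $J$ a core. Start from any $S$ with $|S|\le k$. While the current set is nonempty and has cohesion below $\varepsilon/k$, remove a block $T$ attaining the minimum in Definition 3. After at most $k$ removals, the remaining set $S'$ is empty or has cohesion at least $\varepsilon/k$. In both cases $S'\subseteq J$. Let $\nu$ be the product of the laws of the removed blocks. The triangle inequality gives $\|P_S-P_{S'}\otimes\nu\|_1\le\varepsilon$. □

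## 5 LIMITS OF LOCAL SCREENING

### 5.1 SIZE OF THE CORE

As $\sigma\to0$ with the other parameters fixed, Theorem 1 gives a core of size $\sigma^{-O(k)}$. The order of this exponent is optimal, however the core is chosen.

**Theorem 3** (Lower bound on the core). *Let $\sigma\le10^{-4}$, and suppose that $n=\lfloor(4\sigma)^{-k/2}/100\rfloor\ge1$. There is a distribution for which, with probability at least $0.9$, every $(k,1/4)$-core of the random $\sigma$-neighborhood has at least $kn/2$ features.*

*Proof.* Take $n$ disjoint blocks $B_1,\dots,B_n$ of $k$ features. Let $y$ be uniform. Given $y$, let the blocks be independent, each uniform among the sign vectors with product $y$.

Given $t$, the variables $|\theta_j|$ are independent, with $\mathbf E\theta_j^2=t+t^2\le4\sigma$. Hence $U=\sum_a\prod_{j\in B_a}|\theta_j|$ has mean at most $1/100$, and $\mathbf P[|\theta_j|>1/4]\le64\sigma$. By Markov's inequality, with probability at least $0.9$, we have $U\le1/4$ and at least half of the features satisfy $|\theta_i|\le1/4$.

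Let $i\in B_a$ be such a feature, and let $S'\subseteq B_a\setminus\{i\}$. Summing out the other features gives

$$\mathcal D_\theta(y\mid x_{S'})\propto\Big(1+y\prod_{j\in S'}x_j\prod_{j\in B_a\setminus S'}\tanh\theta_j\Big)\prod_{b\ne a}\Big(1+y\prod_{j\in B_b}\tanh\theta_j\Big).$$

For $r\in[0,1]$ and $s\in[0,1)$, convexity gives $\operatorname{artanh}(rs)\le r\operatorname{artanh}s$. Half the log-odds of $y$ is therefore at most $|\theta_i|+U\le1/2$ in absolute value, and so $|\mathbf E_\theta[y\mid x_{S'}]|\le1/2$.

The function $y\prod_{j\in B_a}x_j$ has mean $1$ under $P_{B_a}$, and mean at most $1/2$ under any $P_{S'}\otimes\nu$. Every $(k,1/4)$-core must thus contain $i$. □

### 5.2 INDEPENDENT TILTS

Removing the term $tX$ from Definition 1 gives a random external field, drawn without reference to $\mathcal D$. Theorem 1 then fails, already for $k=1$. The example is a random energy model [Derrida, 1981].

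**Theorem 4** (The center matters). *Fix $\sigma\in(0,1]$ and let $\theta=\sqrt t\,g$, with $t,g$ as in Definition 1. There is an absolute constant $c>0$ such that, for every large enough $n$, some distribution has the following property. With probability at least $c$, every $(1,1/8)$-core of $\mathcal D_\theta$ has at least $n$ features.*

*Proof.* Take $L=2\lceil e^{\sigma n/2}\rceil$ disjoint blocks of $n$ features. Let $\mathcal D$ be uniform on $L$ examples, where example $a$ equals $1$ on block $a$, equals $-1$ elsewhere, and has label $(-1)^a$. Given $t$, its tilted weight is proportional to $e^{s\xi_a}$, where $s=2\sqrt{nt}$ and the $\xi_a$ are independent standard Gaussians.

Choose $v$ with $\mathbf P[\xi_a>v]=1/L$, and let $\phi$ be the Gaussian density. As $n\to\infty$, we have $L\phi(v)\sim v\sim\sqrt{\sigma n}$, and $s/v\to2\sqrt{t/\sigma}\in[2,3]$ uniformly in $t$.

With probability tending to $1/(4e)$, exactly one even and one odd index satisfy $\xi_a>v$. Each of these two values is independently below $v+1/(4s)$ with probability at least $1-e^{-1/12}-o(1)$. Conditionally, the sum of $e^{s(\xi_a-v)}$ over the other indices has mean at most

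$$(1+o(1))\,L\phi(v)/(s-v)\le1+o(1).$$

It is therefore at most $3/2$ with probability at least $1/3-o(1)$.

So, with probability bounded below, two examples of opposite labels have weights $w_1,w_2\ge1/(5/2+e^{1/4})>1/4$. Each feature in the block of the first then has $|b_i|\ge4w_1w_2>1/4$. On the other hand, Definition 2 with $S=\{i\}$ shows that a feature outside a $(1,\varepsilon)$-core has $|b_i|\le2\varepsilon$. □

## 6 CONCLUSION AND FUTURE WORKS

This paper shows that local stump screening needs no model of the data beyond binary features and labels. On most Gaussian neighborhoods, a number of features independent of $l$ accounts for the dependence between the label and every small support, and one ranking of the stumps finds these features. This gives nearly optimal sparse local classifiers in near-linear time when the other parameters are fixed.

The guarantee concerns LSS rather than SamBA's own boosting loop. It requires examples from the neighborhood, and its constants are far too large to set a budget in practice. It would be interesting to reduce the core from $2^{O(k^2)}$ to $2^{O(k)}$ features for fixed $\sigma,\varepsilon,\delta$, and to avoid the exhaustive search inside it.
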